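# A short proof of the ergodicity of the Markov chain for the mean of a Dirichlet process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha$ be a finite measure on the real line that is not concentrated at one point. Guglielmi and Tweedie (2001) studied a stochastically monotone Markov chain whose limit is the law of the mean of a Dirichlet process with parameter $\alpha$. The chain converges in total variation if $\alpha$ has a logarithmic moment. It converges geometrically if $\alpha$ has a first moment, and uniformly over bounded sets of initial states if $\alpha$ has bounded support. We derive all three statements from one elementary inequality, without drift conditions, small sets or any ergodic theorem for Markov chains. The constants are explicit, and for bounded support they give the exact geometric rate.

*Keywords:* Dirichlet process; geometric ergodicity; Lipschitz approximation; mean functional; total variation

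## 1. Introduction

This paper gives a short proof of Theorem 1 of Guglielmi and Tweedie (2001), which justifies a Markov chain method for simulating the mean of a Dirichlet process.

Let $\alpha$ be a finite measure on $\mathbb R$ with mass $a>0$, and put $\alpha_0=\alpha/a$. As in their paper, we assume throughout that $\alpha$ is not concentrated at a single point. Let $P_\alpha$ be a Dirichlet process with parameter $\alpha$ (Ferguson 1973), and let $\mathcal M_\alpha$ be the law of its mean $\Gamma_\alpha=\int x\,P_\alpha(\mathrm dx)$, when this exists.

Take independent random variables $X_1,Y_1,X_2,Y_2,\ldots$, where $X_i\sim\alpha_0$ and $Y_i\sim \mathrm{Beta}(a,1)$. Thus $P(Y_i\le r)=r^a$ for $0\le r\le1$, and $\lambda:=\mathrm EY_i=a/(a+1)$. The chain, due to Feigin and Tweedie (1989), is

$$\Gamma_n^x=(1-Y_n)X_n+Y_n\Gamma_{n-1}^x,\qquad \Gamma_0^x=x. \tag{1}$$

The only fact we need about $P_\alpha$ is its construction by Sethuraman (1994): the weights $p_i=(1-Y_i)Y_1\cdots Y_{i-1}$ sum to one almost surely, and

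$$\sum_{i\ge1}p_i\,\delta_{X_i}\quad\text{is a Dirichlet process with parameter }\alpha. \tag{2}$$

Several approaches to the convergence of (1) are available. Guglielmi and Tweedie take Harris ergodicity from Feigin and Tweedie. They then verify a drift condition, minorize the transition density on compact sets, and apply the general theory of Meyn and Tweedie (1993). Jarner and Tweedie (2002) refine the moment conditions, and Favaro *et al.* (2012) extend the drift argument to a larger family of chains. Hairer and Mattingly (2011) give a short proof of the underlying geometric ergodic theorem, for which drift and minorization must still be checked.

The work closest to ours is the one-shot coupling of Roberts and Rosenthal (2002), who applied it to this chain. Two copies are driven by the same noise until they are close, and one attempt is then made to merge them. In the general form given by Madras and Sezer (2010) and by Sixta and Rosenthal (2022), a bound

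$$\|P(x,\cdot)-P(y,\cdot)\|\le C|x-y|$$

on the transition kernel converts contraction of paths into convergence in total variation. For (1), this bound is false whenever $\alpha$ has an atom (see Section 4).

Our observation is that the weaker bound $\theta+C|x-y|$, with $\theta<1$, holds for every non-degenerate $\alpha$, and that it is enough. We keep the common noise of Roberts and Rosenthal, and absorb $\theta$ by means of the Lipschitz envelope of McShane (1934). The result is a recursion of the type introduced by Doeblin and Fortet (1937). Estimates that combine total variation with the distance $|x-y|$ also occur in Eberle and Majka (2019). The scaling property of $\mathrm{Beta}(a,1)$ used in Lemma 1 is standard; it is exploited, for example, in the perfect simulation of perpetuities by Fill and Huber (2010).

Section 2 states the theorem and reduces it to one inequality, which is proved in Section 3. These two sections contain the whole proof. Sections 4 and 5 draw quantitative consequences.

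## 2. The Markov chain and its ergodicity

Write $P^n(x,\cdot)$ for the law of $\Gamma_n^x$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for the total variation distance. We use the definitions of Guglielmi and Tweedie. The chain is *stochastically monotone* if $P^n(x,(-\infty,s))$ is non-increasing in $x$ for all $n$ and $s$. It is *Harris ergodic*, with limit the probability measure $\pi$, if $\|P^n(x,\cdot)-\pi\|\to0$ for every state $x$. It is *geometrically ergodic* if, for some $\rho<1$ and some finite $\pi$-integrable function $R$,

$$\|P^n(x,\cdot)-\pi\|\le R(x)\rho^n\qquad\text{for all }x\text{ and }n.$$

It is *uniformly ergodic* if $R$ can be taken constant.

**Theorem 1** (Guglielmi and Tweedie). *Let $\alpha$ be a finite measure on $\mathbb R$ that is not concentrated at one point.*

*(i) The chain (1) is stochastically monotone.*

*(ii) If $\mathrm E\log(1+|X_1|)<\infty$, it is Harris ergodic with limit $\mathcal M_\alpha$.*

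*(iii) If $\mathrm E|X_1|<\infty$, it is geometrically ergodic.*

*(iv) If $\alpha$ has bounded support, then every bounded interval $I$ containing the support is absorbing, and the chain on $I$ is uniformly ergodic.*

The state space in (iv) is the one used in the original proof. It cannot be enlarged to $\mathbb R$, because $\Gamma_n^x\to\infty$ as $x\to\infty$ for each fixed $n$.

**Proof.** In Section 3 we show, with no moment assumption, that there are constants $B<\infty$ and $\rho<1$ such that

$$\|P^n(x,\cdot)-P^n(y,\cdot)\|\le(1+B|x-y|)\rho^n,\qquad x,y\in\mathbb R,\ n\ge0. \tag{3}$$

(i) This follows from the identity

$$\Gamma_n^x-\Gamma_n^y=Y_1\cdots Y_n\,(x-y). \tag{4}$$

(ii) By the strong law of large numbers, $i^{-1}\log(Y_1\cdots Y_{i-1})\to-1/a$ and $i^{-1}\log(1+|X_i|)\to0$ almost surely. So $S=\sum_ip_iX_i$ converges absolutely by the root test, and it has law $\mathcal M_\alpha$ by (2). Removing the first term gives $S=(1-Y_1)X_1+Y_1S'$, where $S'$ is a copy of $S$ independent of $(X_1,Y_1)$. Hence $\mathcal M_\alpha$ is invariant, and integrating (3) in $y$ gives

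$$\|P^n(x,\cdot)-\mathcal M_\alpha\|\le \mathrm E\min\{1,\ (1+B|x-S|)\rho^n\}. \tag{5}$$

The right side tends to zero by bounded convergence.

(iii) We have $\mathrm E|S|\le\sum_i\mathrm Ep_i\,\mathrm E|X_i|=\mathrm E|X_1|$. So (5) is at most $R(x)\rho^n$ with $R(x)=1+B(|x|+\mathrm E|X_1|)$, and $R$ is $\mathcal M_\alpha$-integrable.

(iv) By convexity, $S\in I$ and $\Gamma_n^x\in I$ almost surely for $x\in I$. For such $x$, (5) is at most $(1+B|I|)\rho^n$, where $|I|$ is the length of $I$. □

**Remark.** Geometric ergodicity is known to hold under the weaker assumption that $\mathrm E|X_1|^s<\infty$ for some $s\in(0,1)$ (Jarner and Tweedie 2002; see also Favaro *et al.* 2012, Remark 1). This too follows from (5), since $\min\{1,u\}\le u^s$ and $\mathrm E|S|^s\le \mathrm E|X_1|^s\sum_{i\ge0}(\mathrm EY_1^s)^i<\infty$.

## 3. Dependence on the initial state

We now prove (3). Choose $\varepsilon>0$ such that

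$$\theta:=\sup_xP(|X_1-x|<\varepsilon)<1,\qquad\text{and put}\quad C:=\frac{\max(a,1)}{\varepsilon}. \tag{6}$$

Such an $\varepsilon$ exists. There are $s<t$ for which both $(-\infty,s]$ and $[t,\infty)$ have positive $\alpha_0$-mass, and an open interval of length $t-s$ misses one of these half-lines.

**Lemma 1.** *For all $x,y\in\mathbb R$, we have $\|P(x,\cdot)-P(y,\cdot)\|\le\theta+C|x-y|$.*

**Proof.** We may assume that $|x-y|<\varepsilon$, since otherwise $C|x-y|\ge1$. Condition on $X_1=c$, and let $Q_z$ be the law of $c+Y_1(z-c)$. The values of $c$ with $|x-c|<\varepsilon$ have probability at most $\theta$. It therefore suffices to show that $\|Q_x-Q_y\|\le C|x-y|$ when $|x-c|\ge\varepsilon$.

In that case $x$ and $y$ lie on the same side of $c$. Let $r\in(0,1]$ be the ratio of the smaller of $|x-c|$ and $|y-c|$ to the larger, so that $1-r\le|x-y|/\varepsilon$. The event $\{Y_1\le r\}$ has probability $r^a$, and conditionally on it $Y_1$ has the law of $rY_1$. Conditioning on this event thus turns the law $Q_z$ of the point farther from $c$ into that of the nearer point. Hence

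$$\|Q_x-Q_y\|\le1-r^a\le\max(a,1)(1-r)\le C|x-y|.\qquad\square$$

**Lemma 2.** *Let $\rho\in(\theta,1)$ satisfy $\rho\ge\lambda$. For all $x,y\in\mathbb R$ and $n\ge0$,*

$$d_n:=\|P^n(x,\cdot)-P^n(y,\cdot)\|\le\theta^n+\frac{C|x-y|}{\rho-\theta}\,\rho^n. \tag{7}$$

*In particular, (3) holds with $B=C/(\rho-\theta)$.*

**Proof.** Fix a Borel set $A$, and put

$$g(z)=P(z,A),\qquad h(z)=\inf_w\{g(w)+C|z-w|\}.$$

The function $h$ is $C$-Lipschitz, being an infimum of non-negative $C$-Lipschitz functions. Taking $w=z$ gives $h\le g$, and Lemma 1 gives $h\ge g-\theta$. Now

$$P^{n+1}(x,A)-P^{n+1}(y,A)=\mathrm E\big[(g-h)(\Gamma_n^x)-(g-h)(\Gamma_n^y)\big]+\mathrm E\big[h(\Gamma_n^x)-h(\Gamma_n^y)\big].$$

The first term is at most $\theta d_n$, because $g-h$ takes values in $[0,\theta]$. The second is at most $C\lambda^n|x-y|$, by (4). Taking the supremum over $A$, we obtain

$$d_{n+1}\le\theta d_n+C\lambda^n|x-y|.$$

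Since $d_0\le1$ and $\lambda\le\rho$, (7) follows by induction. □

This completes the proof of Theorem 1.

## 4. Rates of convergence

Suppose that $\mathrm E|X_1|<\infty$. Integrating (7) against $\mathcal M_\alpha$ gives the computable bound

$$\|P^n(x,\cdot)-\mathcal M_\alpha\|\le\theta^n+\frac{C\,\mathrm E|x-\Gamma_\alpha|}{\rho-\theta}\,\rho^n, \tag{8}$$

for any $\varepsilon$ satisfying (6) and any $\rho$ as in Lemma 2. When the support is bounded, (8) loses nothing in the geometric rate.

**Theorem 2.** *Let $\alpha$ be non-degenerate with bounded support, and let $[L,U]$ be the convex hull of the support. Put*

$$\Delta_n=\sup_{x\in[L,U]}\|P^n(x,\cdot)-\mathcal M_\alpha\|,\qquad m=\sup_c\alpha_0(\{c\}),\qquad\rho_*=\max(\lambda,m).$$

*Then $\Delta_n\ge\rho_*^n/2$ for all $n$, and $\Delta_n^{1/n}\to\rho_*$. If $m<\lambda$, then $\Delta_n=O(\lambda^n)$.*

**Proof.** Let $m'>m$. Every point of $[L,U]$ has an open neighbourhood of $\alpha_0$-mass less than $m'$. By compactness, $\theta\le m'$ for all small $\varepsilon$. We may therefore use (8) with any $\rho\in(\rho_*,1)$, and with $\rho=\lambda$ if $m<\lambda$. This gives the upper bounds.

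For the lower bound, note that $2\Delta_n\ge\|P^n(x,\cdot)-P^n(y,\cdot)\|$ for all $x,y\in[L,U]$. By (4), the laws $P^n(U,\cdot)$ and $P^n(L,\cdot)$ on $[L,U]$ have means that differ by $\lambda^n(U-L)$. Hence $2\Delta_n\ge\lambda^n$.

Next let $c$ be an atom of $\alpha_0$. Then $P^n(c,\{c\})\ge\alpha_0(\{c\})^n$. For $y\ne c$ we have $P(y,\{c\})=0$, because, given $X_1$, the variable $\Gamma_1^y$ either equals $y$ or has a density. By induction, $P^n(y,\{c\})=0$. Thus

$$\|P^n(c,\cdot)-P^n(y,\cdot)\|\ge\alpha_0(\{c\})^n,\qquad y\ne c, \tag{9}$$

and so $2\Delta_n\ge m^n$. □

The argument for (9) does not use boundedness of the support. With $n=1$ and $y\to c$, it shows that the term $\theta$ in Lemma 1 cannot be dropped when $\alpha$ has an atom.

## 5. Applications

We apply (8), with $\rho=\lambda$, to three examples of Guglielmi and Tweedie, asking for an error below $0.01$. The comparisons are with their bounds only; we make no claim to improve the constants of Roberts and Rosenthal (2002). If $\alpha$ is carried by $[0,1]$, convexity gives $\mathrm E|x-\Gamma_\alpha|\le\max(\mathrm EX_1,1-\mathrm EX_1)$ for $x\in[0,1]$.

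**Example 1.** Let $\alpha=50\,U(0,1)$ and $\varepsilon=1/4$, so that $\theta=1/2$ and $C=200$. Then

$$\tfrac12(50/51)^n\le\Delta_n\le2^{-n}+209\,(50/51)^n.$$

So $503$ steps suffice and $197$ do not. The bound from drift and minorization requires about $0.62\times10^{15}$ steps.

**Example 2.** Let $\alpha=U(0,1)+\delta_{0.05}+\delta_{0.1}$ and $\varepsilon=1/40$, so that $\theta=0.35$ and $C=120$. Then $\Delta_n\le0.35^n+235\,(3/4)^n$. So $35$ steps suffice, compared with $908$.

**Example 3.** Let $\alpha=10\,N(0,1)$ and $\varepsilon=1/2$, so that $\theta<0.39$ and $C=20$. Since $\mathrm E|\Gamma_\alpha|\le\mathrm E|X_1|<0.8$, the error from $x=0$ is at most $0.39^n+31\,(10/11)^n$. So $85$ steps suffice, compared with $1\,012\,555$.

## 6. Conclusions

Two properties of the chain account for its ergodicity. Paths driven by the same noise approach each other at mean rate $a/(a+1)$, and transition laws from nearby points overlap by an amount bounded away from zero. The Lipschitz envelope combines these into inequality (3), which holds for every non-degenerate $\alpha$. The moment assumptions in Theorem 1 serve only to ensure that $\mathcal M_\alpha$ exists and to integrate (3) against it.
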